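\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathbb M}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{Efficient Mediation Analysis with Separately Observed Mediator and Outcome without Mutual Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shared instrumental variables (IVs) can identify natural direct and indirect effects when the mediator and the outcome are confounded and recorded in different samples. Li and Wang (2026) proved this under a no-interaction assumption. They found the efficiency bound when the IVs and the mediator are mutually complete, and left the bound in their general model open. We determine that bound. Under support and moment conditions, we characterize the tangent space and all gradients, show that the effects are pathwise differentiable exactly when a square-integrable bridge function exists, and give the canonical gradient explicitly. It draws on the outcomes of unexposed units, and ignoring these can inflate the variance for the indirect effect by an arbitrarily large factor. A cross-fitted estimator attains the bound with no smoothness or rate assumption on the bridge function. We also extend the identification theorem to models with mediator--confounder interaction.
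\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure $T$ on an outcome $Y$ passes through a mediator $M$ (Robins and Greenland, 1992). In genomics and epidemiology, one study often records $M$ and another records $Y$, and the two variables may have unmeasured common causes. Li and Wang (2026), henceforth LW, showed that IVs $Z$ available in both studies can overcome these two obstacles. Their method reweights the IVs so that the observed mediator distribution matches a counterfactual one.

Under unmeasured confounding, their efficiency theorem requires $Z$ and $M$ to be complete for each other. This fails if a discrete IV has more levels than the mediator, or if several IVs act through a single index. Both situations are routine when genetic variants serve as IVs. LW describe the model without mutual completeness as the more realistic one, and pose its canonical gradient as an open problem (their Section 5).

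The difficulty is that the model is defined through a latent variable. Its exclusion and independence assumptions concern whole distributions, and it is not evident which local restrictions they place on two samples that never contain $(M,Y)$ together.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:eif}, removes mutual completeness from Theorem 3 of LW while retaining unmeasured confounding. The key step is to show that the latent model has the tangent space of a single conditional mean equation. We assume a support condition in place of their Condition 5. Neither condition implies the other, but one version of ours involves only the observed distribution. For a bounded outcome, the result holds along every submodel that is differentiable in quadratic mean.

Two further theorems accompany it. Theorem~\ref{thm:id} extends Theorem 1 of LW. It gives a necessary and sufficient condition for their formula to remain valid under mediator--confounder interaction, and verifies that condition for a class of mediator equations. Theorem~\ref{thm:est} constructs an estimator that attains the new bound. Throughout, the set of valid IVs is known.

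\subsection{Related Work}

Efficiency bounds for functionals of a one-sample nonparametric IV regression are due to Ai and Chen (2012) and Severini and Tripathi (2012). Our weighted projection has the structure found by the former, and the link between differentiability and a square-integrable bridge is due to the latter. Chen and Santos (2018) developed local overidentification, and Chen and Xie (2025) applied it to negative control and long-term effect models. In these papers, the variables in each moment equation are observed together. Graham and Rotnitzky (2026) show that, in ill-posed moment models, the functional can be discontinuous and the maximal tangent space unrestricted. We therefore state exactly which submodels we allow.

For two-sample IV problems, Sun and Miao (2022) treat the average treatment effect, and Graham et al.\ (2024) give a general data fusion theory that covers linear structural equations. Liu and Ghassami (2026) study mediation when the exposure and the outcome are separated but $(M,Y)$ is observed, and do not derive an efficient influence function.

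Trading restrictions on the outcome for restrictions on the first stage goes back to Wang and Tchetgen Tchetgen (2018); see also Chen et al.\ (2025) and Liu et al.\ (2025). Ichimura and Taber (2000) match IV values to a counterfactual policy. Our passage from an observed to a latent bridge equation follows an argument of Miao et al.\ (2018). That a latent variable can conceal a dependence of $Y$ on $Z$ underlies work on the testability of IVs (Pearl, 1995; Gunsilius, 2021). Our estimator adapts penalized balancing (Hirshberg and Wager, 2021) and cross-fitting (Chernozhukov et al., 2018). Bennett et al.\ (2023) give related one-sample guarantees under source conditions.

\subsection{Notation and Setup}

Let $T\in\{0,1\}$, let $A$ denote auxiliary exposures and $X$ observed covariates, and let $U$ be an unmeasured variable in an unspecified Borel space. Write $G=(A,X)$, $V=(T,G)$ and $W=(T,Z,G)$. The structural equations are
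\[
M=f_M(W,U,\varepsilon_M),\qquad Y=f_Y(M,V,U,\varepsilon_Y),
\]
where $f_Y$ takes values in a fixed set $\mathcal Y\subset\mathbb R$ with at least two points. We observe $n$ independent copies of $O=(S,W,SM,(1-S)Y)\sim P$, where $S\in\{0,1\}$ labels the source. Expectations without a subscript refer to the full-data law, and $\|\cdot\|$ is the corresponding $L_2$ norm.

Fix $s,t,t'\in\{0,1\}$. Our target is
\[
\psi=\psi^{tt'}=E[Y(t,M(t'))\mid S=s].
\]
The natural direct and indirect effects are ${\rm NDE}=\psi^{10}-\psi^{00}$ and ${\rm NIE}=\psi^{11}-\psi^{10}$. Define $p_s=P(S=s)$, $e_j(w)=P(S=j\mid w)$, $\mu(w)=E[Y\mid w,S=0]$ and
\[
\beta(W)=\beta_{t'}(W)=\one(T=t')\,\frac{P(S=s\mid Z,G)}{P(T=t'\mid Z,G)}.
\]
For a function $h(m,v)$, we write $h_j(m,g)=h(m,j,g)$ and $\MM h=E[h(M,V)\mid W]$. The adjoint of $\MM$ is $\MM^*a=E[a(W)\mid M,V]$.

\section{Identification Using IVs}

The following are the five assumptions of LW, in their order.

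\begin{assumption}[Exogeneity]\label{a1}
$(T,Z,A)\ind(\varepsilon_Y,\varepsilon_M,U)\mid X,S$.
\end{assumption}
\begin{assumption}[Independent errors]\label{a2}
$\varepsilon_Y\ind\varepsilon_M\mid X,U,S$.
\end{assumption}
\begin{assumption}[Positivity]\label{a3}
$P(T=1\mid Z,G,S)$ is bounded away from $0$ and $1$.
\end{assumption}
\begin{assumption}[No interaction]\label{a4}
The structural mean $\bar y_j(m,g,u)=E[f_Y(m,j,g,u,\varepsilon_Y)\mid X=x,U=u,S=s]$ is such that $\bar y_j(m,g,u)-\bar y_j(m',g,u)$ is free of $u$ for all $m,m'$.
\end{assumption}
\begin{assumption}[Alignment]\label{a5}
$e_1$ is bounded away from $0$ and $1$, and $S\ind(U,M,Y)\mid W$.
\end{assumption}

Under Assumptions~\ref{a1}, \ref{a2} and \ref{a5}, the structural equations in source $s$ define three kernels,
\[
\Pi(du\mid x),\qquad L(dm\mid w,u),\qquad K(dy\mid m,v,u),
\]
whose product is the law of $(U,M,Y)$ given $W=w$ in both sources. Conversely, any three such kernels arise from structural equations with independent uniform errors. We call $(\Pi,L,K)$ a \emph{structural model}, and write $P_{M\mid w}$ and $P_{Y\mid w}$ for the conditional laws it generates. The mean of $K$ is $\bar y$, which we take to be $\Pi$-integrable. We then have
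\begin{equation}\label{eq:psi}
\psi=p_s^{-1}E[\beta(W)\,\bar y_t(M,G,U)].
\end{equation}

A \emph{bridge} is a function $\alpha\in L_2(P_W)$ such that
\begin{equation}\label{eq:bridge}
E[\alpha(W)h(M,T,G)]=E[\beta(W)h(M,t,G)]\quad\text{for all bounded }h.
\end{equation}
By continuity, \eqref{eq:bridge} then holds whenever $h_0,h_1\in L_2(P_{M,G})$. The set $\mathcal B$ of bridges is either empty or a translate of
\[
\mathcal N=\{a\in L_2(P_W):\MM^*a=0\}.
\]
If $t=t'$, then $\beta\in\mathcal B$. A square-integrable bridge function $w^{tt'}_s$ of LW corresponds to
\[
\alpha=\one(T=t)\,w_s^{tt'}(Z,G)\,e_0(W)\,P(S=s\mid G)/P(S=0\mid G).
\]
Our bridges need not vanish on $\{T\neq t\}$, and this freedom matters for efficiency.

To allow interaction, let $U_1$ be a function of $(U,X)$ that collects the latent effect modifiers, so that
\begin{equation}\label{eq:mod}
\bar y_j(m,g,u)=b_j(m,g,u_1)+\eta_j(g,u),\qquad j=0,1,
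\end{equation}
with $b_j$ and $\eta_j$ square integrable. A constant $U_1$ gives Assumption~\ref{a4}, whereas $U_1=U$ leaves the form of $\bar y_j$ unrestricted.

\begin{theorem}[Identification under interaction]\label{thm:id}
Suppose that Assumptions~\ref{a1}--\ref{a3} and \ref{a5} hold. Let $\alpha\in\mathcal B$ and $a_j=\alpha\one(T=j)-\beta\one(j=t)$.
\begin{enumerate}
\item[(i)] For given $\Pi$, $L$ and $U_1$, the formula $\psi=p_s^{-1}E[\alpha\mu]$ holds for every outcome kernel satisfying \eqref{eq:mod} if and only if $E[a_j\mid M,G,U_1]=0$ for $j=0,1$.
\item[(ii)] This condition holds for every bridge if there are kernels $N$ and $\Lambda$ such that
\[
P(M\in\cdot\mid w,u_1)=\int\Lambda(\cdot\mid m^*,g,u_1)\,N(dm^*\mid w)
\]
and, for each $g$, the averaged kernel $\bar\Lambda_g(\cdot\mid m^*)=\int\Lambda(\cdot\mid m^*,g,u_1)\Pi(du\mid x)$ is injective on finite signed measures.
\end{enumerate}
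\end{theorem}

In part (ii), the exposure and the IVs act on a precursor $M^*$ of the mediator, and the effect modifiers enter afterwards. Taking $U_1$ constant and $M^*=M$ recovers Theorem 1 of LW.

Two other cases allow $U_1=U$, and hence arbitrary interaction. The first is an additive error, $M=f(W)+e(G,U,\varepsilon_M)$, where the characteristic function of $e$ given $G$ is nonzero on a dense set. Here $M^*=f(W)$, and injectivity follows by taking Fourier transforms. The second is a binary mediator with $P(M=1\mid w,u)=\{1-f(w)\}k_0(g,u)+f(w)k_1(g,u)$, where $f,k_0,k_1$ take values in $[0,1]$ and $E[k_1-k_0\mid G]\ne0$. This includes additive and multiplicative first stages.

\section{Methods}\label{s:methods}

We now return to the model of LW. Under Assumption~\ref{a4}, we may write $\bar y_j=\nu_j(m,g)+\eta_j(g,u)$ with $\int\eta_j(g,u)\Pi(du\mid x)=0$. Put $\mu_{jk}(z,g)=\int\nu_j(m,g)P_{M\mid k,z,g}(dm)$. Then
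\begin{equation}\label{eq:moment}
\mu=\MM\nu,\qquad \psi=p_s^{-1}E[\beta\nu_t]=E[\mu_{tt'}(Z,G)\mid S=s].
\end{equation}

\begin{condition}[$M$--$Z$ completeness]\label{c1}
If $h(M,V)$ is square integrable and $\MM h=0$ almost surely, then $h=0$ almost surely.
\end{condition}

As in LW, $\mathcal P$ is the set of observed laws generated under Assumptions~\ref{a1}--\ref{a5} and Condition~\ref{c1}. Their additional $Z$--$M$ completeness condition amounts to $\mathcal N=\{0\}$, which we do not assume. The next two conditions are imposed at the true law only.

\begin{condition}[Moments]\label{c2}
For some $C$ and all $w,j,k$, we have $1/C\le\var(Y\mid w)\le C$, $\var\{\nu_j(M,G)\mid w\}\le C$ and $E[\mu_{jk}^2]<\infty$.
\end{condition}

\begin{condition}[Support]\label{c3}
There are probability kernels $\rho_g$ and $\kappa_v$, never point masses, with $P_{M\mid w}\ll\rho_g$ and $P_{Y\mid w}\ll\kappa_v$ for all $w$. In addition, one of the following holds, where $c$ and $c'$ denote positive measurable functions.
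\begin{enumerate}
\item[(a)] $P_{M\mid w}\ge c(g)\rho_g$ and $P_{Y\mid w}\ge c(g)\kappa_v$. For $\rho_g$-almost every $m$, the law $\kappa_v$ has mass strictly on both sides of $\nu(m,v)$.
\item[(b)] $L(\cdot\mid w,u)\ge c(w,u)\rho_g$ and $K(\cdot\mid m,v,u)\ge c'(m,v,u)\kappa_v$. The mean absolute deviation of $K(\cdot\mid m,v,u)$ is bounded away from zero.
\end{enumerate}
\end{condition}

Version (a) concerns only the observed law. Its inequalities hold when $Z$ ranges over a finite or compact set and the conditional densities are continuous in $z$ and positive on a common support. Version (b) covers linear equations with Gaussian errors and unbounded IVs: take $\rho$ and $\kappa$ Gaussian with smaller variances than the errors. Under either version, $P_{M\mid w}$ and $P_{Y\mid w}$ dominate positive multiples of $\rho_g$ and $\kappa_v$, and are equivalent to them.

A \emph{path} is a family $\{P_\epsilon:0\le\epsilon<\epsilon_0\}\subset\mathcal P$, with underlying structural models, that is differentiable in quadratic mean at $P_0=P$ and satisfies
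\begin{equation}\label{eq:path}
\int\{y-\mu(w)\}^2dP_{\epsilon,Y\mid w}+\int\{\nu_{j,\epsilon}-\mu_{jk}(z,g)\}^2d(P_{\epsilon,M\mid w}+P_{M\mid w})+E_{P_\epsilon}[\mu_{jk}^2]\le C'
\end{equation}
for some $C'$, all $\epsilon$ and $j$, and all $w=(k,z,g)$. This bound is automatic when $\mathcal Y$ is bounded. Neither the latent law nor $\nu_\epsilon$ is required to vary continuously. We write $\psi_\epsilon$ for the target along the path. The tangent space $\mathcal T(P,\mathcal P)$ is the closed linear span of the scores of all paths.

Define the two-sample residual
\[
R=\frac{1-S}{e_0(W)}\{Y-\mu(W)\}-\frac{S}{e_1(W)}\{\nu_T(M,G)-\mu(W)\}.
\]

\begin{lemma}[The tangent space of $\mathcal P$]\label{lem:tangent}
Let $P\in\mathcal P$ satisfy Conditions~\ref{c2} and \ref{c3}. Then
\[
\mathcal T(P,\mathcal P)=\{\ell\in L_2^0(P):E[\ell\,a(W)R]=0\text{ for all }a\in\mathcal N\},
\]
and this space is the closed span of a convex cone of scores. In particular, $\mathcal P$ is locally nonparametric at $P$ if and only if $\mathcal N=\{0\}$.
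\end{lemma}

The idea of the proof is to append a fair coin to $U$. Let the coin tilt the law of $M$ at selected values of $W$. Let it also change, in a way that depends on $M$, the shape of the law of $Y$ but not its mean. Each change averages to zero, but their product does not. The product alters $P_{Y\mid w}$ at the selected values, although $Z$ is still excluded from the outcome equation and Assumption~\ref{a4} still holds. Only the mean equation in \eqref{eq:moment} survives as a restriction on the tangent space.

For $\alpha\in L_2(P_W)$, let
\begin{equation}\label{eq:D}
D_\alpha=\frac1{p_s}\Big[\alpha(W)R+\frac{S\beta(W)}{e_1(W)}\{\nu_t(M,G)-\mu_{tt'}(Z,G)\}+\one(S=s)\{\mu_{tt'}(Z,G)-\psi\}\Big],
\end{equation}
and define
\[
\sigma^2(W)=\frac{\var(Y\mid W)}{e_0(W)}+\frac{\var(\nu_T\mid W)}{e_1(W)},\qquad
\gamma(W)=\frac{\beta(W)\cov(\nu_T,\nu_t\mid W)}{e_1(W)\sigma^2(W)}.
\]

\begin{theorem}[Efficiency without mutual completeness]\label{thm:eif}
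Let $P\in\mathcal P$ satisfy Conditions~\ref{c2} and \ref{c3}.
\begin{enumerate}
\item[(i)] The gradients of $\psi$ relative to $\mathcal P$ are exactly the functions $D_\alpha$ with $\alpha\in\mathcal B$. Thus $\psi$ is pathwise differentiable if and only if $\mathcal B\neq\emptyset$.
\item[(ii)] If $\mathcal B\ne\emptyset$, the canonical gradient is $D_{\alpha^*}$, where $\alpha^*$ is the unique minimizer of $E[\sigma^2(\alpha-\gamma)^2]$ over $\mathcal B$. With $r=\one(T=t)E[\beta\mid M,G]/P(T=t\mid M,G)$,
\begin{equation}\label{eq:astar}
\alpha^*=\gamma+\sigma^{-2}\lim_{\lambda\downarrow0}\MM(\MM^*\sigma^{-2}\MM+\lambda)^{-1}(r-\MM^*\gamma),
\end{equation}
where the limit is in $L_2(P_W)$. The variance of $D_{\alpha^*}$ is
\[
V^*=\frac1{p_s^2}E\Big[\sigma^2(\alpha^*-\gamma)^2-\sigma^2\gamma^2+\frac{\beta^2\var(\nu_t\mid W)}{e_1}\Big]+\frac{\var(\mu_{tt'}\mid S=s)}{p_s}.
\]
\item[(iii)] If $\mathcal B\ne\emptyset$, every estimator sequence $\tilde\psi_n$ satisfies
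\[
\sup_I\,\liminf_{n\to\infty}\,\max_{(P_\epsilon)\in I}\,nE_{P_{1/\sqrt n}}\big[(\tilde\psi_n-\psi_{1/\sqrt n})^2\big]\ge V^*,
\]
where $I$ ranges over finite sets of paths.
\end{enumerate}
The canonical gradients of the NDE and the NIE are the corresponding differences. They exist if and only if a bridge exists for $(t,t')=(1,0)$.
\end{theorem}

The influence function of a regular asymptotically linear estimator is a gradient, so no such estimator exists without a bridge. If $\mathcal N=\{0\}$, the bridge is unique and \eqref{eq:D} reduces to the gradient in Theorem 3 of LW.

When $M$ has finitely many levels, each of positive probability, let $q(W)$ be the vector of their conditional probabilities. Then \eqref{eq:astar} becomes
\[
\alpha^*=\gamma+\sigma^{-2}q^\top E[\sigma^{-2}qq^\top\mid V]^{-1}\Big\{\frac{\one(T=t)E[\beta q\mid G]}{P(T=t\mid G)}-E[\gamma q\mid V]\Big\}.
\]

\section{Estimation and Asymptotic Properties}

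The optimal bridge solves an ill-posed problem and need not be smooth. We therefore estimate it in a way that requires no convergence rate for it.

Let $p(m\mid w)$ be the density of $P_{M\mid w}$ with respect to a measure $dm$. For a pair $f=(f_0,f_1)$, put $\|f\|_\circ^2=\sum_jE\int f_j(m,G)^2dm$. Split the sample into a fixed number of folds of comparable size. From the data outside a given fold, obtain conditional density estimates $\hat p_{S,T,Z\mid G}$ and $\hat p(m\mid w)$, together with estimates $\hat\nu$, $\hat\sigma^2$ and $\hat\gamma$. These determine $\hat e_j$, $\hat\beta$, $\hat\mu_{jk}$, $\hat\mu(W)=\hat\mu_{TT}(Z,G)$, $\hat R$ and $\hat E[\cdot\mid g]$ by substitution.

The estimated imbalance of a weight function $\alpha$ is
\[
\hat I_j(\alpha)(m,g)=\hat E\big[\{\alpha(W)\one(T=j)-\hat\beta(W)\one(j=t)\}\hat p(m\mid W)\mid G=g\big].
\]
For each $g$, let $\hat\alpha(\cdot,\cdot,g)$ minimize the strictly convex quadratic
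\begin{equation}\label{eq:crit}
\hat E[\hat\sigma^2(\alpha-\hat\gamma)^2\mid G=g]+\lambda_n^{-2}\sum_{j=0}^1\int\hat I_j(\alpha)(m,g)^2dm.
\end{equation}
On the held-out fold, evaluate
\[
\hat\varphi=\hat\alpha\hat R+\frac{S\hat\beta}{\hat e_1}(\hat\nu_t-\hat\mu_{tt'})+\one(S=s)\hat\mu_{tt'}.
\]
The estimator is $\hat\psi=\sum_i\hat\varphi(O_i)/\sum_i\one(S_i=s)$. We measure the error of the density estimates by
\[
\delta_n=\sup\Big|\frac{\hat p_{S,T,Z\mid G}}{p_{S,T,Z\mid G}}-1\Big|+\sup_w\Big[\int\{\hat p(m\mid w)-p(m\mid w)\}^2dm\Big]^{1/2}.
\]

\begin{theorem}[Attaining the bound]\label{thm:est}
Assume the conditions of Theorem~\ref{thm:eif} and $\mathcal B\ne\emptyset$. Suppose that $p(m\mid w)$, $\int\nu_j^2dm$, $\int\hat\nu_j^2dm$, $\hat\sigma^2$, $\hat\sigma^{-2}$ and $\hat\gamma$ are uniformly bounded. Let $\lambda_n\to0$, and suppose that in each fold
\begin{enumerate}
\item $\delta_n=o_P(\min\{\lambda_n,n^{-1/4}\})$;
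\item $\|\hat\nu-\nu\|_\circ=o_P(1)$ and $\lambda_n\|\hat\nu-\nu\|_\circ=O_P(n^{-1/2})$;
\item $\|\hat\sigma^2-\sigma^2\|+\|\hat\gamma-\gamma\|=o_P(1)$.
\end{enumerate}
Then $\hat\psi-\psi=n^{-1}\sum_iD_{\alpha^*}(O_i)+o_P(n^{-1/2})$. Hence $\sqrt n(\hat\psi-\psi)\to N(0,V^*)$ in distribution, and the resulting estimators of the NDE and the NIE are regular and efficient.
\end{theorem}

Suppose that $\delta_n=O_P(a_n)$ and $\|\hat\nu-\nu\|_\circ=O_P(b_n)$, where $b_n\to0$ and $a_n(a_n+b_n)=o(n^{-1/2})$. Then $\lambda_n=\min\{n^{-1/4},n^{-1/2}/b_n\}$ meets the first two requirements. For example, if the densities are estimated at the parametric rate, a logarithmic rate for $\hat\nu$ suffices. Theorem 5 of LW assumes a product rate that involves the estimated bridge. Here the required behavior of the bridge is proved, at the price of uniform rates for the densities.

\section{Extension: efficiency gains and binary outcomes}

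LW suggest choosing, among their bridge functions, the one with the smallest weighted norm. By Theorem~\ref{thm:eif}, this does not in general give the canonical gradient. Their bridges for $\psi^{10}$ vanish on $\{T=0\}$. On that set, however, $\alpha^*$ equals the $\sigma^2$-weighted projection of $\gamma$ onto $\mathcal N$. The outcomes of unexposed units thus carry information about the law of $M(0)$, and the loss from ignoring them is unbounded.

\begin{proposition}[Unbounded gain]\label{prop:gain}
Let $s=0$. For each $\varrho\in(0,1/2)$, there is a law satisfying the conditions of Theorem~\ref{thm:eif} with the following properties. The efficiency bound for the NIE is at most $C/\varrho$, for an absolute constant $C$. Every gradient of the NIE that does not depend on $Y$ when $T=0$ has variance at least $2/(25\varrho^2)$.
\end{proposition}

The lower bound applies to every NIE gradient of the form given in Lemma 2 of LW.

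For a binary outcome, allowing for unmeasured confounding has no cost in efficiency.

\begin{proposition}[Binary outcomes]\label{prop:binary}
If $\mathcal Y=\{0,1\}$, then $\mathcal P$ equals its submodel $\mathcal P^\emptyset$ with no unmeasured confounder. Under the conditions of Theorem~\ref{thm:eif}, $D_{\alpha^*}$ is then also the canonical gradient relative to $\mathcal P^\emptyset$.
\end{proposition}

For such outcomes, \eqref{eq:astar} makes explicit the gradient that Theorem 6 of LW describes through a nested optimization problem.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:id}}

Equation \eqref{eq:bridge} says that $E[a_j\mid M,G]=0$ for $j=0,1$. Since $W\ind U\mid G$, it follows that $E[a_j\mid G,U]=E[a_j\mid G]=0$. By \eqref{eq:psi} and \eqref{eq:mod},
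\[
E[\alpha\mu]-p_s\psi=\sum_jE[a_j\bar y_j(M,G,U)]=\sum_jE[\bar a_jb_j],\qquad \bar a_j=E[a_j\mid M,G,U_1].
\]
This proves sufficiency in (i). For necessity, choose $y_0<y_1$ in $\mathcal Y$, and let the outcome under exposure $j$ be $y_0+(y_1-y_0)\one(\bar a_j>0)$. As $E[\bar a_j]=0$, the display equals $(y_1-y_0)\sum_jE|\bar a_j|/2$. This vanishes only if $\bar a_0=\bar a_1=0$.

For (ii), define the finite signed measure $\xi_g=E[a_jN(\cdot\mid W)\mid G=g]$. For measurable sets $B$ and $B'$,
\[
E[a_j\one(M\in B,U_1\in B')\mid G=g]=\iint\one(u_1\in B')\Lambda(B\mid m^*,g,u_1)\,\xi_g(dm^*)\,\Pi(du\mid x).
\]
Take $B'$ to be the whole space, and let $B$ range over a countable generating algebra. Since $E[a_j\mid M,G]=0$, we obtain $\int\bar\Lambda_g(\cdot\mid m^*)\xi_g(dm^*)=0$ for almost every $g$. Injectivity gives $\xi_g=0$, so the display vanishes for all $B$ and $B'$. \qed

\section{Derivatives along an arbitrary path}

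We use the following fact (van der Vaart, 1998, Lemma 25.34). If a family of laws is differentiable in quadratic mean with score $\ell$, then so is the family of laws of any statistic, and its score is the conditional expectation of $\ell$ given that statistic.

\begin{lemma}\label{lem:dqm}
Let $F_\epsilon(dx)Q_\epsilon(dy\mid x)$ be differentiable in quadratic mean at $0$ with score $\ell$. Put $\bar\ell(x)=\int\ell\,dQ_0(\cdot\mid x)$ and $\ell_c=\ell-\bar\ell$. If $\int\zeta_\epsilon(x,y)^2(Q_\epsilon+Q_0)(dy\mid x)\le C$ for all $x$ and $\epsilon$, then
\[
\epsilon^{-1}\int\zeta_\epsilon\,d(Q_\epsilon-Q_0)(\cdot\mid x)-\int\zeta_\epsilon\ell_c\,dQ_0(\cdot\mid x)\longrightarrow0\quad\text{in }L_2(F_0).
\]
\end{lemma}

\begin{proof}
Work along a sequence $\epsilon\to0$, so that densities $f_\epsilon$ and $q_\epsilon$ exist with respect to a common measure and a common kernel. In $L_2$ of their product,
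\begin{align*}
\epsilon^{-1}\sqrt{f_0}(\sqrt{q_\epsilon}-\sqrt{q_0})
&=\epsilon^{-1}(\sqrt{f_\epsilon q_\epsilon}-\sqrt{f_0q_0})-\epsilon^{-1}(\sqrt{f_\epsilon}-\sqrt{f_0})\sqrt{q_\epsilon}\\
&=\tfrac12\ell\sqrt{f_0q_0}-\tfrac12\bar\ell\sqrt{f_0q_\epsilon}+o(1).
\end{align*}
Let $\|\cdot\|_x$ be the $L_2$ norm in $y$ at fixed $x$. The display shows that $H_\epsilon(x)=\|\sqrt{q_\epsilon}-\sqrt{q_0}\|_x\le\sqrt2$ tends to zero in $L_2(F_0)$. By dominated convergence, we may replace $q_\epsilon$ by $q_0$ in its last line. Hence $r_\epsilon=\epsilon^{-1}(\sqrt{q_\epsilon}-\sqrt{q_0})-\frac12\ell_c\sqrt{q_0}$ satisfies $\int\|r_\epsilon\|_x^2dF_0\to0$. Now
\[
\epsilon^{-1}(q_\epsilon-q_0)-\ell_cq_0=r_\epsilon(\sqrt{q_\epsilon}+\sqrt{q_0})+\tfrac12\ell_c\sqrt{q_0}(\sqrt{q_\epsilon}-\sqrt{q_0}).
\]
For any $k>0$, the Cauchy--Schwarz inequality bounds the absolute value of the expression in the lemma by
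\[
\sqrt{2C}\big\{\|r_\epsilon\|_x+kH_\epsilon(x)+\|\ell_c\one(|\ell_c|>k)\sqrt{q_0}\|_x\big\}.
\]
Let $\epsilon\to0$ and then $k\to\infty$.
\end{proof}

\begin{lemma}\label{lem:deriv}
Under the conditions of Lemma~\ref{lem:tangent}, consider a path with score $\ell$, and put $\Delta_\epsilon=\nu_\epsilon-\nu$. Let $D_0$ denote \eqref{eq:D} with $\alpha=0$. For every $a\in L_2(P_W)$,
\begin{align}
\epsilon^{-1}E[a(W)\Delta_\epsilon(M,V)]&\longrightarrow E[aR\ell],\label{eq:A}\\
\epsilon^{-1}\big\{\psi_\epsilon-\psi-p_s^{-1}E[\beta\Delta_{t,\epsilon}]\big\}&\longrightarrow E[D_0\ell].\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Write $\ell-E[\ell\mid S,W]=(1-S)\ell_Y(Y,W)+S\ell_M(M,W)$. Applying \eqref{eq:moment} at $P$ and at $P_\epsilon$ gives
\[
\MM\Delta_\epsilon(w)=\int(y-\mu)\,d(P_{\epsilon,Y\mid w}-P_{Y\mid w})-\int(\nu_\epsilon-\mu)\,d(P_{\epsilon,M\mid w}-P_{M\mid w}).
\]
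By \eqref{eq:path}, Assumption~\ref{a5} and Lemma~\ref{lem:dqm} with conditioning variable $(S,W)$,
\begin{equation}\label{eq:lin}
\epsilon^{-1}\MM\Delta_\epsilon=E[(Y-\mu)\ell_Y\mid W]-E[(\nu_\epsilon-\mu)\ell_M\mid W]+o(1)\quad\text{in }L_2(P_W).
\end{equation}
The right side is bounded in $L_2$, so $\MM\Delta_\epsilon\to0$.

By \eqref{eq:path}, $E[\Delta_{j,\epsilon}^2\mid W]$ is uniformly bounded. Hence $(\Delta_{0,\epsilon},\Delta_{1,\epsilon})$ is bounded in $L_2(P_{M,G})^2$, and every weak limit point $h$ satisfies $\MM h=0$. Condition~\ref{c1} gives $h_j=0$ almost surely on $\{T=j\}$. By Assumption~\ref{a3} and Condition~\ref{c3}, the law of $(M,G)$ given $T=j$ is equivalent to $P_{M,G}$. Therefore $\Delta_{j,\epsilon}\to0$ weakly in $L_2(P_{M,G})$. It follows that
\begin{equation}\label{eq:weak}
E[a\,\Delta_{j,\epsilon}\ell_M]\longrightarrow0
\end{equation}
for bounded $a(W)$. The left side is at most a constant times $\|a\|\|\ell_M\|$ in absolute value, so \eqref{eq:weak} extends to all $a\in L_2(P_W)$. Equations \eqref{eq:lin} and \eqref{eq:weak} prove \eqref{eq:A}.

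Let $F_\epsilon$ be the law of $(Z,G)$ given $S=s$ under $P_\epsilon$. The expression in braces in \eqref{eq:B} equals
\[
p_s^{-1}E\Big[\beta\int(\nu_{t,\epsilon}-\mu_{tt'})\,d(P_{\epsilon,M\mid W}-P_{M\mid W})\Big]+\int\mu_{tt',\epsilon}\,d(F_\epsilon-F_0).
\]
By Lemma~\ref{lem:dqm} and \eqref{eq:weak}, the first term divided by $\epsilon$ tends to $p_s^{-1}E[\beta(\nu_t-\mu_{tt'})\ell_M]$.

For the second term, note that $\mu_{tt',\epsilon}-\mu_{tt'}=E[\Delta_{t,\epsilon}\mid T=t',Z,G]+O(\epsilon)$ in $L_2(F_0)$. This difference therefore tends weakly to zero, and it is uniformly bounded by \eqref{eq:path}. Apply Lemma~\ref{lem:dqm} to the law of $(S,Z,G)$, conditioning on $S$. The second term divided by $\epsilon$ then tends to $E[(\mu_{tt'}-\psi)\ell\mid S=s]$. The two limits sum to $E[D_0\ell]$.
\end{proof}

\section{Constructing paths in the latent model}

\begin{lemma}\label{lem:paths}
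Under the conditions of Lemma~\ref{lem:tangent}, there is a family of paths whose scores form a convex cone $\mathcal C$, with the following properties.
\begin{enumerate}
\item[(i)] If $\phi\in L_2^0(P)$ is orthogonal to the score of every path in the family along which $\nu$ is constant, then $\phi=aR$ for some $a\in L_2(P_W)$.
\item[(ii)] There are functions $\dot\nu(m,v)$ and $\omega(v)\in(0,1]$ such that, for each $h(m,v)$ with $|h|\le1$, some path in the family has $(\nu_\epsilon-\nu)/\epsilon\to\dot\nu+\omega h$ in $L_2(P_{M,G})^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a base model.} We first find a structural model $(\tilde\Pi,\tilde L,\tilde K)$ that satisfies Assumption~\ref{a4} with the same $\nu$, and whose kernels and conditional laws $\tilde P$ satisfy
\begin{equation}\label{eq:base}
\tilde L\ge2c_1(w,u)\tilde\rho_v,\quad \tilde K\ge2c_2(m,v,u)\kappa_v,\quad
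\theta(v)\tilde P_{M\mid w}\le P_{M\mid w},\quad\theta(v)\tilde P_{Y\mid w}\le P_{Y\mid w}.
\end{equation}
Here $\tilde\rho_v$ is a probability measure equivalent to $\rho_g$, the functions $c_1$ and $\theta$ are positive, and $c_2>0$ for $\rho_g$-almost every $m$. The base model need not satisfy Condition~\ref{c1}.

Under (b), take the true model, with $\tilde\rho_v=\rho_g$ and $\theta=1$.

Under (a), take a model with no latent variable. Let $\bar\kappa_v$ be the mean of $\kappa_v$. Let $H=H_{m,v}$ be $(\nu(m,v),\infty)$ if $\nu(m,v)\ge\bar\kappa_v$, and $(-\infty,\nu(m,v))$ otherwise. There is a unique $\delta\in(0,1]$ for which
\[
\tilde K=\delta\kappa_v+(1-\delta)\kappa_v(\cdot\mid H)
\]
has mean $\nu(m,v)$, and $\delta\kappa_v\le\tilde K\le\kappa_v/\kappa_v(H)$. On the exceptional null set of $m$, put $\tilde K=\int K\,d\Pi$ and $c_2=0$. Set $\tilde L(dm)=\tilde\rho_v(dm)=\kappa_v(H_{m,v})\rho_g(dm)/n_v$, where $n_v$ is the normalizing constant. Then $\tilde P_{M\mid w}\le\rho_g/n_v$ and $\tilde P_{Y\mid w}\le\kappa_v/n_v$, so \eqref{eq:base} holds with $\theta(v)=c(g)n_v$.

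\emph{Step 2: two modifications.} Let $B$ be a measurable set of values of $w$. Let $k(m,v)$ satisfy $|k|\le1$ and $\int k\,d\tilde\rho_v=0$. Let $\tau_v$ be a signed kernel with $|\tau_v|\le\kappa_v$ and $\int d\tau_v=\int y\,d\tau_v=0$.

For a modification of type I, append an independent fair sign $\xi$ to the latent variable, and use the kernels
\[
\tilde L+\xi\,\one_B(w)\,c_1k\tilde\rho_v,\qquad \tilde K+\xi\,c_2k(m,v)\tau_v.
\]
These are probability kernels by \eqref{eq:base}. The second does not depend on $z$ and has the same mean as $\tilde K$. Averaging over $\xi$ removes the terms that are linear in $\xi$. The conditional laws $Q$ of the modified model are therefore
\begin{equation}\label{eq:I}
Q_{M\mid w}=\tilde P_{M\mid w},\qquad Q_{Y\mid w}=\tilde P_{Y\mid w}+\one_B(w)\Big\{\iint c_1c_2k^2\,d\tilde\rho_v\,d\tilde\Pi\Big\}\tau_v.
\end{equation}

For a modification of type II, use $\tilde L+\one_B(w)c_1k\tilde\rho_v$ and keep $\tilde K$. Put $\bar c(w)=\int c_1d\tilde\Pi>0$. Assumption~\ref{a4} and $\int k\,d\tilde\rho_v=0$ give
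\begin{equation}\label{eq:II}
Q_{M\mid w}=\tilde P_{M\mid w}+\one_B\bar c\,k\tilde\rho_v,\qquad\int y\,d(Q_{Y\mid w}-\tilde P_{Y\mid w})=\one_B\bar c\int\nu k\,d\tilde\rho_v.
\end{equation}

Both types satisfy Assumption~\ref{a4} with the original $\nu$. Their kernels lie between $1/2$ and $3/2$ times the base kernels, so $\theta Q\le3P$ for both conditional laws. The choice $B=\emptyset$ gives $Q=\tilde P$.

\emph{Step 3: three operations.} The first operation multiplies the law of $(S,W)$ by $1+\epsilon\ell_0$, where $\ell_0(S,W)$ is bounded and has mean zero. For small $\epsilon$, this preserves the positivity in Assumptions~\ref{a3} and \ref{a5}.

The second mixes the true model with finitely many modified models $Q_i$, using coefficients $\pi_i\ge0$. The new latent variable consists of the latent variables of all these models, drawn independently given $X$, and an independent uniform variable. In stratum $v$, the uniform variable selects the two kernels of model $i$ with probability $\epsilon\pi_i\theta(v)$, and the true kernels otherwise. The selection involves neither $z$ nor $m$. The result is thus a structural model that satisfies Assumption~\ref{a4} with the same $\nu$. Its score is $\sum_i\pi_i\ell_{Q_i}$, where
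\begin{equation}\label{eq:score}
\ell_Q=\theta(V)\Big\{(1-S)\frac{dQ_{Y\mid W}}{dP_{Y\mid W}}+S\frac{dQ_{M\mid W}}{dP_{M\mid W}}-1\Big\}
\end{equation}
is bounded.

The third operation moves $\nu$. For a nondegenerate law $F$ with mean $\bar y$, put $\varsigma_F(y)=\one(y>\bar y)-F\{(\bar y,\infty)\}$ and $d_F=\int y\varsigma_F\,dF>0$. The number $d_F$ is half the mean absolute deviation of $F$. Let $|h(m,v)|\le1$.

Under (b), replace $K$ by $(1+\epsilon h\varsigma_K/d_K)K$. This adds $\epsilon h$ to the structural mean, and gives (ii) with $\dot\nu=0$ and $\omega=1$.

Under (a), replace $K$ by $(1-\epsilon\vartheta)K+\epsilon\vartheta(1+h\varsigma_{\kappa_v})\kappa_v$. For $v=(j,g)$, the weight $\vartheta(v)\in(0,c(g)]$ is chosen so that
\[
\vartheta(v)\big\{|\bar\kappa_v|+d_{\kappa_v}+|\mu_{jj'}(z,g)|\big\}\le1\quad\text{for all }j',z.
\]
This is possible because Conditions~\ref{c2} and \ref{c3}(a) give $|\mu_{jj'}-\int\nu_jd\rho_g|^2\le C/c(g)$. We obtain (ii) with $\dot\nu=\vartheta(\bar\kappa_v-\nu)$ and $\omega=\vartheta d_{\kappa_v}$.

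In both cases, Assumption~\ref{a4} is preserved and $E[(\dot\nu+\omega h)_j^2\mid w]$ is bounded. The score $\ell_h$ is bounded and is affine in $h$.

Our family consists of the three operations applied in succession, the third with $\epsilon\pi_0$ in place of $\epsilon$ for some $\pi_0\ge0$. Under (b), the third operation can be applied to the mixture because Step 2 reduces $d_K$ by at most one half. The likelihood ratio of the combined path is, uniformly,
\[
1+\epsilon\Big(\ell_0+\sum_{i\ge1}\pi_i\ell_{Q_i}+\pi_0\ell_h\Big)+O(\epsilon^2).
\]
Hence the path is differentiable in quadratic mean and satisfies \eqref{eq:path}, and the scores form a convex cone.

\emph{Step 4: preserving Condition~\ref{c1}.} Only the second operation changes $\MM$. By Step 1, \eqref{eq:I} and \eqref{eq:II},
\[
\MM_\epsilon=\{1-\epsilon b_0(V)\}\MM+\epsilon\mathbb F,\qquad \mathbb Fh(w)=\sum_{i=1}^Jb_i(w)\int h(m,v)\chi_{i,v}(dm),
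\]
where $J$ is finite, $b_0$ is bounded and $|\chi_{i,v}|\le\tilde\rho_v$. Both $\MM$ and $\mathbb F$ commute with multiplication by bounded functions of $V$. The $L_2$ spaces under $P$ and $P_\epsilon$ coincide.

Call a small $\epsilon>0$ \emph{exceptional} if $\MM_\epsilon h_\epsilon=0$ for some nonzero $h_\epsilon\in L_2$. In that case $\mathbb Fh_\epsilon=-r_\epsilon\MM h_\epsilon$, where $r_\epsilon=1/\epsilon-b_0(V)\ge1$. Moreover, the set $A_\epsilon=\{v:E[h_\epsilon^2\mid V=v]>0\}$ has positive probability.

Take $J+1$ distinct exceptional values, indexed by $l$. Choose a measurable unit vector $x(v)\in\mathbb R^{J+1}$ that solves the $J$ linear equations $\sum_lx_lr_l^{-1}\int h_l\,d\chi_{i,v}=0$. Then
\[
\MM\Big(\sum_lx_lh_l\Big)=-\mathbb F\Big(\sum_lx_lr_l^{-1}h_l\Big)=0,
\]
so $\sum_lx_lh_l=0$ by Condition~\ref{c1} at $P$. If $\sum_lx_lr_l^qh_l=0$, then applying $\mathbb F$ and Condition~\ref{c1} gives the same identity with $q+1$ in place of $q$. The $r_l$ are distinct at every $v$, so their Vandermonde matrix is invertible. It follows that $x_lh_l=0$ almost surely for every $l$.

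Since $x(v)\neq0$, the intersection of any $J+1$ of the sets $A_\epsilon$ is null. Consequently $\sum P(V\in A_\epsilon)\le J$ over any finite set of exceptional values, and there are only countably many such values. Replace each of them by a nonexceptional value within $\epsilon^2$ of it. The path now lies in $\mathcal P$. Its score and the limit in (ii) are unchanged.

\emph{Step 5: proof of (i).} The first operation gives $E[\phi\mid S,W]=0$. Write
\[
\phi=\frac{1-S}{e_0}\phi_0(Y,W)+\frac S{e_1}\phi_1(M,W).
\]
For almost every $w$, the function $\phi_0(\cdot,w)$ is $\kappa_v$-integrable, and $\phi_1(\cdot,w)$ and $\nu(\cdot,v)$ are $\tilde\rho_v$-integrable. Use orthogonality to \eqref{eq:score} and subtract the equation for $B=\emptyset$. This gives
\begin{equation}\label{eq:orth}
E\Big[\theta(V)\Big\{\int\phi_0\,d(Q_{Y\mid W}-\tilde P_{Y\mid W})+\int\phi_1\,d(Q_{M\mid W}-\tilde P_{M\mid W})\Big\}\Big]=0.
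\end{equation}

Fix a countable algebra that generates the Borel sets of the mediator space. In type I, take $k=\one_\Gamma-\tilde\rho_v(\Gamma)$, where $\Gamma=\Gamma_v$ is the first set of the algebra with $0<\tilde\rho_v(\Gamma)<1$. The factor in braces in \eqref{eq:I} is then positive. Since $B$ is arbitrary, \eqref{eq:orth} gives $\int\phi_0(y,w)\tau_v(dy)=0$ for almost every $w$.

Apply this to the countably many kernels defined by
\[
\int f\,d\tau_v=c_I\int_{I_1\times I_2\times I_3}\det\begin{pmatrix}f(y_1)&f(y_2)&f(y_3)\\1&1&1\\y_1&y_2&y_3\end{pmatrix}d\kappa_v^{\otimes3},
\]
where the $I_i$ are bounded intervals with rational endpoints. These kernels annihilate $1$ and $y$, and satisfy $|\tau_v|\le\kappa_v$ for a small constant $c_I>0$. For almost every $w$, the determinant with $f=\phi_0(\cdot,w)$ therefore vanishes $\kappa_v^{\otimes3}$-almost everywhere. As $\kappa_v$ is not a point mass, Fubini's theorem yields $y_1\ne y_2$ for which it vanishes at almost every $y_3$. Thus $\phi_0(\cdot,w)$ is affine. Being centered, it equals $a(w)\{y-\mu(w)\}$, and $a=\cov(\phi_0,Y\mid W)/\var(Y\mid W)$ belongs to $L_2(P_W)$ by Condition~\ref{c2}.

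Now use type II with $k=\one_\Gamma-\tilde\rho_v(\Gamma)$, for each fixed $\Gamma$ in the algebra. By \eqref{eq:II} and \eqref{eq:orth},
\[
\int\{a(w)\nu(m,v)+\phi_1(m,w)\}\{\one_\Gamma(m)-\tilde\rho_v(\Gamma)\}\,\tilde\rho_v(dm)=0
\]
for almost every $w$ and all $\Gamma$. Hence $a\nu+\phi_1$ is almost everywhere constant in $m$. Centering gives $\phi_1=-a(\nu-\mu)$, so $\phi=aR$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:tangent} and Theorem~\ref{thm:eif}}

Every bounded function $h'(m,v)$ is the bounded pointwise limit of $h'\one(\omega\ge1/k)$ as $k\to\infty$. Each of these functions is a constant multiple of some $\omega h$ with $|h|\le1$. It therefore suffices to check \eqref{eq:bridge}, or membership in $\mathcal N$, on test functions of the form $\omega h$.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
If $a\in\mathcal N$, the left side of \eqref{eq:A} is zero, so $aR$ is orthogonal to every score. Conversely, let $\phi\in L_2^0(P)$ be orthogonal to $\mathcal C$. By Lemma~\ref{lem:paths}(i), $\phi=aR$. By Lemma~\ref{lem:paths}(ii) and \eqref{eq:A}, $E[a(\dot\nu+\omega h)]=0$ whenever $|h|\le1$. Subtracting the case $h=0$ shows that $a\in\mathcal N$. Thus $\mathcal C$ and $\mathcal T(P,\mathcal P)$ both have orthogonal complement $\{aR:a\in\mathcal N\}$. The last claim follows from $E[R^2\mid W]=\sigma^2>0$.
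\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
(i) If $\alpha\in\mathcal B$, then $E[\beta\Delta_{t,\epsilon}]=E[\alpha\Delta_\epsilon]$. Equations \eqref{eq:A} and \eqref{eq:B} give $(\psi_\epsilon-\psi)/\epsilon\to E[D_\alpha\ell]$ along every path. Also $D_\alpha\in L_2^0(P)$ by Condition~\ref{c2}.

Conversely, let $\phi$ be a gradient. By \eqref{eq:B}, $\phi-D_0$ is orthogonal to the score of every path with constant $\nu$. Lemma~\ref{lem:paths}(i) gives $\phi=D_a$ for some $a\in L_2(P_W)$. Along the paths of Lemma~\ref{lem:paths}(ii), equations \eqref{eq:A} and \eqref{eq:B} then yield
\[
E[a(\dot\nu+\omega h)]=E[\beta(\dot\nu+\omega h)_t].
\]
Subtracting the case $h=0$ shows that $a\in\mathcal B$.

(ii) We have $E[R\mid S,W]=0$, $E[R^2\mid W]=\sigma^2$ and $p_sE[D_0R\mid W]=-\sigma^2\gamma$. Hence
\[
p_sE[D_\alpha\,aR]=E[\sigma^2(\alpha-\gamma)a].
\]
By Lemma~\ref{lem:tangent}, $D_\alpha$ lies in the tangent space if and only if
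\begin{equation}\label{eq:foc}
\sigma^2(\alpha-\gamma)\in\mathcal N^\perp=\overline{\operatorname{range}\MM}.
\end{equation}
The function $\sigma^2$ is bounded above and away from zero, and $\mathcal B$ is a translate of the closed subspace $\mathcal N$. So \eqref{eq:foc} characterizes the unique minimizer $\alpha^*$ in $\mathcal B$. Expanding $E[D_{\alpha^*}^2]$ with the same conditional moments gives $V^*$.

Let $\mathbb B=\sigma^{-1}\MM$. By the spectral theorem, $\mathbb B(\mathbb B^*\mathbb B+\lambda)^{-1}\mathbb B^*$ converges strongly to the projection onto $\overline{\operatorname{range}\mathbb B}$ as $\lambda\downarrow0$. By \eqref{eq:foc}, this subspace contains $\sigma(\alpha^*-\gamma)$. By \eqref{eq:bridge}, $\mathbb B^*\{\sigma(\alpha^*-\gamma)\}=r-\MM^*\gamma$. This proves \eqref{eq:astar}.

(iii) Theorem 25.21 of van der Vaart (1998) states that, for a functional differentiable relative to a convex cone of scores, the local asymptotic minimax risk under squared loss is at least the variance of the gradient in the closed span of the cone. Apply it to $\mathcal C$, whose closed span contains $D_{\alpha^*}$.

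The final assertion follows from linearity and from $\beta\in\mathcal B$ when $t=t'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}

Fix a fold. Expectations below hold the nuisance estimates fixed, and we work on the event $\delta_n\le1/2$. On this event, $|\hat\beta-\beta|$, $|e_j/\hat e_j-1|$ and $|\hat p_{T,Z\mid G}/p_{T,Z\mid G}-1|$ are uniformly $O(\delta_n)$.

\emph{Step 1: the estimated bridge.} Let $I(\alpha)$ be the imbalance computed with the true densities. It vanishes exactly on $\mathcal B$. Hence $I(\alpha)=\mathbb A(\alpha-\alpha^*)$, where $\mathbb A$ is a bounded linear operator with kernel $\mathcal N$. Minkowski's inequality gives
\begin{equation}\label{eq:Ierr}
\|\hat I(\alpha)-I(\alpha)\|_\circ\le C\delta_n(1+\|\alpha\|).
\end{equation}
Put $\hat\omega=\hat\sigma^2\hat p_{T,Z\mid G}/p_{T,Z\mid G}$ and $d=\hat\alpha-\alpha^*$. Compare the values of \eqref{eq:crit} at $\hat\alpha$ and $\alpha^*$, and integrate over $g$. Since $\delta_n=o_P(\lambda_n)$,
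\begin{equation}\label{eq:basic}
E[\hat\omega(\hat\alpha-\hat\gamma)^2]+\lambda_n^{-2}\|\hat I(\hat\alpha)\|_\circ^2\le E[\hat\omega(\alpha^*-\hat\gamma)^2]+o_P(1).
\end{equation}
It follows that $\|d\|=O_P(1)$ and, by \eqref{eq:Ierr}, that $\|\mathbb Ad\|_\circ=O_P(\lambda_n)$.

The function $\hat\omega$ is bounded and converges to $\sigma^2$ in $L_2$. Therefore $\|\hat\omega(\alpha^*-\hat\gamma)-f\|=o_P(1)$, where $f=\sigma^2(\alpha^*-\gamma)$. By \eqref{eq:foc}, $f\in\mathcal N^\perp=\overline{\operatorname{range}\mathbb A^*}$. For any fixed $h$,
\[
|E[fd]|\le\|h\|_\circ\|\mathbb Ad\|_\circ+\|f-\mathbb A^*h\|\,\|d\|,
\]
and $\|f-\mathbb A^*h\|$ can be made arbitrarily small. Hence $E[\hat\omega(\alpha^*-\hat\gamma)d]=o_P(1)$. Expanding the square in \eqref{eq:basic} now gives $E[\hat\omega d^2]+\lambda_n^{-2}\|\hat I(\hat\alpha)\|_\circ^2=o_P(1)$. Together with \eqref{eq:Ierr}, this proves
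\begin{equation}\label{eq:cons}
\|\hat\alpha-\alpha^*\|=o_P(1),\qquad\|I(\hat\alpha)\|_\circ=o_P(\lambda_n).
\end{equation}

\emph{Step 2: the bias.} Put $\Delta=\hat\nu-\nu$ and $d_j(w)=\int\hat\nu_j(m,g)\{p(m\mid w)-\hat p(m\mid w)\}dm$, so that $\sup|d_j|=O(\delta_n)$. We have $\mu-\hat\mu=d_T-\MM\Delta$ and $\MM\hat\nu-\hat\mu=d_T$. Direct calculation gives
\begin{align*}
E[\hat\varphi]-p_s\psi={}&-\langle I(\hat\alpha),\Delta\rangle_\circ+E\Big[\hat\alpha\Big(1-\frac{e_0}{\hat e_0}\Big)\MM\Delta\Big]\\
&+E\Big[\hat\alpha\Big(\frac{e_0}{\hat e_0}-\frac{e_1}{\hat e_1}\Big)d_T\Big]+E\Big[\Big(\frac{e_1}{\hat e_1}\hat\beta-\beta\Big)d_t\Big].
\end{align*}
By \eqref{eq:cons}, this is $o_P(\lambda_n)\|\Delta\|_\circ+O_P(\delta_n\|\Delta\|_\circ+\delta_n^2)=o_P(n^{-1/2})$.

\emph{Step 3: the empirical term.} Let $\varphi=p_sD_{\alpha^*}+\one(S=s)\psi$. The boundedness assumptions imply that $E[\hat R^2\mid W]$ and $E[(\hat R-R)^2\mid W]$ are uniformly bounded, and that $\|\hat R-R\|=O(\delta_n+\|\Delta\|_\circ)$. Thus $\|(\hat\alpha-\alpha^*)\hat R\|=o_P(1)$ by \eqref{eq:cons}, and $\|\alpha^*(\hat R-R)\|=o_P(1)$ by dominated convergence. The remaining terms of $\hat\varphi-\varphi$ have norm $O(\delta_n+\|\Delta\|_\circ)$. Hence $\|\hat\varphi-\varphi\|=o_P(1)$.

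By Chebyshev's inequality, conditionally on the other folds, the centered fold average of $\hat\varphi-\varphi$ is $o_P(n^{-1/2})$. Summing over folds and using Step 2, we obtain
\[
n^{-1}\sum_i\{\hat\varphi(O_i)-\one(S_i=s)\psi\}=p_s\,n^{-1}\sum_iD_{\alpha^*}(O_i)+o_P(n^{-1/2}).
\]
Division by $n^{-1}\sum_i\one(S_i=s)\to p_s$ gives the expansion. Regularity follows from Le Cam's third lemma, because $D_{\alpha^*}$ is a gradient. \qed

\section{Proofs of Propositions~\ref{prop:gain} and \ref{prop:binary}}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Let $G$ be empty, let $Z_1,Z_2$ be independent fair bits, and let $P(T=Z_2\mid Z)=1-\varrho$. Let $S$ be independent of all other variables, with $P(S=1)=\varrho$. Given $W$, let $M$ be Bernoulli with mean $(1+T+2Z_1)/5$. Let $Y=M+\varepsilon_Y$ with standard normal $\varepsilon_Y$. Then $\nu_0(m)=\nu_1(m)=m$, and Conditions~\ref{c1}, \ref{c2} and \ref{c3}(b) hold. Moreover,
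\[
p_0^2/(2\varrho)\le E[\beta_j^2]\le1/\varrho,\qquad\var(M\mid W)\ge4/25.
\]

By Theorem~\ref{thm:eif}, the gradients of the NIE are the functions $D^{11}_{\beta_1}-D^{10}_\alpha$, where $\alpha$ is a bridge for $(1,0)$ and the superscripts indicate $(t,t')$. If such a gradient does not depend on $Y$ when $T=0$, then $\alpha=0$ on $\{T=0\}$. Its second moment on $\{S=1,T=0\}$ is then
\[
\frac{E[\beta_0^2\var(M\mid W)]}{p_0^2\varrho}\ge\frac2{25\varrho^2}.
\]

Now take $\alpha=4p_0\one(T=1,Z_1=0)+\beta_0-2p_0\one(T=0)$. This is a bridge, because $P(T=1,Z_1=0)=1/4$, $P(T=0)=1/2$, and the laws of $M(0)$, of $M$ given $T=0$, and of $M$ given $(T,Z_1)=(1,0)$ are all Bernoulli with mean $2/5$. Up to a uniformly bounded term,
\[
p_0(D^{11}_{\beta_1}-D^{10}_\alpha)=\frac{1-S}{p_0}(\beta_1-\alpha)(Y-\mu)+\frac S\varrho(\alpha-\beta_0)(M-\mu).
\]
Since $|\alpha-\beta_0|\le4$ and $p_0\ge1/2$, both terms have second moment $O(1/\varrho)$.
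\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
If $\mathcal Y=\{0,1\}$, then $0\le\nu\le1$. Take no latent variable, $L=P_{M\mid w}$ and $K={\rm Bernoulli}\{\nu(m,v)\}$. By \eqref{eq:moment}, this model has the same observed law and the same $\psi$ as the original one. The two observed-data models therefore have the same paths and the same gradients.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170, 442--457.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

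Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.

Chen, X. and Xie, H. (2025). On local overidentification and efficiency gains in modern causal inference and data combination. arXiv:2510.16683.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21, C1--C68.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Gunsilius, F. F. (2021). Nontestability of instrument validity under continuous treatments. \emph{Biometrika} 108, 989--995.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

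Ichimura, H. and Taber, C. (2000). Direct estimation of policy impacts. NBER Technical Working Paper 254.

Li, S. and Wang, R. (2026). Semiparametric mediation analysis with separately observed mediator and outcome under unmeasured confounding. arXiv:2606.17232.

Liu, Jiapeng and Ghassami, A. (2026). Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715.

Liu, Jiewen et al. (2025). The multiplicative instrumental variable model. arXiv:2507.09302.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. \emph{Proc. 11th Conference on Uncertainty in Artificial Intelligence}, 435--443.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.

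Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{J. Econometrics} 170, 491--498.

Sun, B. and Miao, W. (2022). On semiparametric instrumental variable estimation of average treatment effects through data fusion. \emph{Statist. Sinica} 32, 569--590.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{J. R. Statist. Soc. B} 80, 531--550.
\par}

\end{document}
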